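# Optimal Transport with Approximate Symmetry: One Random Component Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact cyclic symmetry reduces optimal transport (OT) on $mn$ points to OT on $m$ orbits. We ask what survives when the orbits become arbitrary blocks of $n$ points and no group acts. Our main result is a sampler that uses one shared random seed to draw a point $S(\mu)\sim\mu$ from every probability measure $\mu$ on a Euclidean ball. For any two measures with at most $n$ atoms, in any dimension,
$$\mathbb E\|S(\mu)-S(\nu)\|\le O(\sqrt{\log n})\,W_2(\mu,\nu).$$
For general measures, $\log n$ is replaced by a mutual information. In fixed dimension this gives the modulus of continuity $\delta\sqrt{\log(1/\delta)}$ at $W_2$-distance $\delta$. Both bounds are optimal, already in the plane. For finitely supported measures, the sampler runs in almost linear time. Keeping one sampled point per block therefore reduces approximately symmetric OT to a Euclidean problem with $m$ points per side, with the best possible loss. The proof also gives a Hilbertian distance between $W_1$ and $O(\sqrt{\log n})W_2$ on all measures with at most $n$ atoms.

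## 1 Introduction

OT compares two probability measures by the least cost of moving one onto the other. Large instances are expensive, so it is useful to know which structures make them effectively small. Takeda et al. (2024) showed that cyclic symmetry is one of them. If the $d=mn$ points on each side form $m$ orbits of size $n$, then linear OT equals an $m\times m$ problem. Its cost $G_{ij}$ is the smallest cost between orbits $i$ and $j$.

Their work leaves two obstacles. The simplest use of symmetry is to keep one point per orbit and solve OT on this single *component*. For Euclidean costs the small problem is then still Euclidean, so geometric solvers apply and $G$ is never formed. However, they show that this method can give wrong answers. Their exact reduction also needs exact symmetry. For noisy or displaced data, they return to a full-size solver and leave its analysis open.

This paper determines how well one component can do when the symmetry is only approximate. Each orbit is now just a probability measure, which we call a *block*. We must choose a point from each block, without looking at the other blocks, so that nearby blocks receive nearby points.

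First, we solve this selection problem for all measures at once (Theorem 1). If $W_2(\mu,\nu)\le\delta$, our sampler satisfies
$$\mathbb E\|S(\mu)-S(\nu)\|\le C\delta\sqrt{1+I_\mu(\delta)+I_\nu(\delta)}.$$
Here $I_\mu(\delta)$ is the information about $X\sim\mu$ that survives Gaussian noise of scale $\delta$. It is at most $\log n$ for $n$ atoms. The constant does not depend on the dimension, the weights, the spacing of the atoms, or the number of measures. The same proof gives a Hilbert embedding (Theorem 2).

Next, we implement the sampler in time almost linear in the size of a block (Theorem 3). This gives an $O(\sqrt{\log n})$-approximate reduction for approximately symmetric OT (Theorem 4). It uses neither a group nor an ordering of the points within a block.

Finally, we show that no selection rule improves the factor $\sqrt{\log n}$, even in the plane (Theorem 5).

In summary, the method of one component needs only that the blocks be nearly parallel, and its optimal loss is $\Theta(\sqrt{\log n})$.

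## 2 Related Work

Coupling many distributions simultaneously goes back to Kleinberg and Tardos (2002) and Charikar (2002). The closest work is that of Li and Anantharam (2019), who compare the expected distance with $W_1$. They obtain the factor $O(\log m)$ for a family of $m$ measures, and $O(\sqrt k\log s)$ on a $k$-dimensional grid of side $s$. No finite factor is possible for all measures in the plane, by the theorem of Naor and Schechtman (2007). For $n$-point sets, Andoni, Indyk, and Krauthgamer (2008) embed $W_1$ into $\ell_1$ with distortion $O(\log n)$ times a logarithm of the dimension and the aspect ratio.

These bounds lose at least a full logarithm. Ours loses its square root and is stated in terms of $W_2$. The two types of bound are incomparable in general, but $W_1$ and $W_2$ are comparable for nearly parallel blocks.

We take from Li and Anantharam (2019) the idea of sampling finer and finer noisy observations by Poisson races. Our observations form the stochastic localization process of Eldan (2013). Alberts, Xu, and Ye (2025) and Klartag and Lehec (2025) couple such processes through a common Brownian motion. Our new ingredient is to run the races relative to a slowly moving center. We prove that the squared sensitivities of the races, normalized by scale, then have a bounded sum over all scales.

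Another simultaneous coupling uses Brenier maps from a fixed reference measure. It is only Hölder stable in $L^2$ (Delalande and Mérigot 2023; OpenAI 2026). For exact orbits, Dym, Lawrence, and Siegel (2024) study continuous choices of representatives, and Blum-Smith et al. (2025) study Hilbert embeddings. Orbits are a special case of our setting, but our arguments use no group.

## 3 Preliminary

### 3.1 Notations

Let $\mathcal P$ be the set of Borel probability measures on the closed unit ball of $\mathbb R^k$. Every finite instance can be scaled into this ball. We write $W_p$ for the $p$-Wasserstein distance and $\gamma$ for the standard Gaussian measure on $\mathbb R^k$. For a random vector $R$, put $\|R\|_2=(\mathbb E\|R\|^2)^{1/2}$. We assume $n\ge2$. Constants denoted by $C$ depend only on the parameter $\varepsilon$ of Algorithm 1.

### 3.2 Gaussian Observations

Let $X\sim\mu$, let $B$ be an independent Brownian motion, and put $\Theta_t=tX+B_t$. Given the path of $\Theta$ up to time $t$, the law of $X$ is $\mu^{t,\Theta_t}$, where
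$$\mu^{t,\theta}(dx)\propto\exp\big(\langle\theta,x\rangle-t\|x\|^2/2\big)\,\mu(dx).$$
Let $\bar x(t,\theta)$ be the mean of this measure. The error $\operatorname{mmse}_\mu(t)=\mathbb E\|X-\bar x(t,\Theta_t)\|^2$ decreases to zero.

Let $I_\mu(\delta)$ be the mutual information between $X$ and $X+\delta Z$, where $Z\sim\gamma$ is independent of $X$. The I-MMSE identity (Guo, Shamai, and Verdú 2005) states that
$$\int_0^{1/\delta^2}\operatorname{mmse}_\mu(t)\,dt=2I_\mu(\delta).\tag{1}$$
We have $I_\mu(\delta)\le\log n$ if $\mu$ has at most $n$ atoms. The Gaussian capacity bound gives $I_\mu(\delta)\le\frac k2\log(1+\delta^{-2})$ for all $\mu\in\mathcal P$.

### 3.3 Poisson Races

A *race* consists of independent candidates $Z_1,Z_2,\ldots\sim\gamma$ and the arrival times $E_1<E_2<\cdots$ of an independent unit-rate Poisson process. For a positive probability density $\rho$ with respect to $\gamma$, the *winner* is the candidate that minimizes $E_i/\rho(Z_i)$. It has law $\rho\gamma$. The minimum value is a standard exponential variable independent of the winner (Li and El Gamal 2018).

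We need the following weighted form of the Poisson matching bound (cf. Li and Anantharam 2019).

**Lemma 1.** *Let $\xi,\xi'$ be the winners of one race for $\rho,\rho'$, and let $\chi=\|\sqrt\rho-\sqrt{\rho'}\|_{L^2(\gamma)}$. For every function $R\ge0$,*
$$\mathbb E[R(\xi);\,\xi\ne\xi']\le3\chi\,\|R(\xi)\|_2 .$$

*Proof.* Let $\mathrm{TV}\le\chi$ be the total variation distance. A candidate at $z$ with arrival time $s$ wins for both densities with probability
$$\exp\Big(-s\int\max\Big\{\frac{\rho}{\rho(z)},\frac{\rho'}{\rho'(z)}\Big\}d\gamma\Big).$$
Integrating over $s$ shows that the density of a common winner is at least $\min(\rho,\rho')/(1+\mathrm{TV})$. Hence the density of $\xi$ on the event $\xi\ne\xi'$ is at most
$$(\rho-\rho')_++\mathrm{TV}\rho\le2\sqrt\rho\,|\sqrt\rho-\sqrt{\rho'}|+\chi\rho .$$
The claim follows from the Cauchy–Schwarz inequality. ∎

## 4 OT with Approximate Symmetry

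We consider OT with Euclidean cost between
$$\mathbf a=\sum_{i=1}^m\alpha_i\mu_i,\qquad\mathbf b=\sum_{j=1}^m\beta_j\nu_j .$$
Here $\alpha,\beta$ are probability vectors, and each block $\mu_i,\nu_j\in\mathcal P$ has at most $n$ atoms. Let $G_{ij}$ be the distance between the supports of $\mu_i$ and $\nu_j$.

**Assumption 1.** There are $K\ge1$ and $\eta\ge0$ such that $W_2(\mu_i,\nu_j)\le KG_{ij}+\eta$ for all $i,j$.

If the blocks are uniform on the orbits of a finite group of isometries, the translates of a closest pair couple two blocks. Thus exact symmetry gives $K=1$ and $\eta=0$. The assumption also covers the following cases.

**Example 1 (Noise and Displacement).** Moving every point of a symmetric instance by at most $r$ gives $K=1$ and $\eta=4r$. If instead the masses are perturbed, with each block within $W_2$-distance $r$ of the uniform measure on its orbit, then $K=1$ and $\eta=2r$.

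**Example 2 (Warped Symmetry).** Apply an unknown map of bi-Lipschitz distortion $K$ to a symmetric instance. The assumption holds with this $K$ and $\eta=0$.

**Example 3 (Regularity without a Group).** Suppose that the blocks are uniform on $n$ points. Suppose also that the closest pairs between any source block and any target block form a regular bipartite graph. Such a graph has a perfect matching, so $K=1$ and $\eta=0$. The matchings need not come from a group action.

## 5 Fast Algorithms for OT with Approximate Symmetry

The longer proofs of this section are in the appendices.

### 5.1 A Sampler for All Measures

Fix $0<\varepsilon\le1/100$ and $\lambda=3/5$. The *seed* consists of independent uniform variables $U=(U_1,U_2,\ldots)$ on $(0,1)$ and one independent race for each $j\ge1$. Put
$$T_j=e^{\varepsilon j},\qquad t_0=0,\qquad t_j=T_{j-1}e^{\varepsilon U_j},\qquad\Delta_j=t_j-t_{j-1}.$$
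The algorithm maintains centers $c_j$. They define a path by $c(t)=c_1$ on $[0,T_1]$ and $c(t)=c_j$ on $(T_{j-1},T_j]$.

> **Algorithm 1: Shared-Seed Sampler**
>
> **Input:** $\mu\in\mathcal P$ and the seed. Set $\theta_0=0$ and $c_1=0$.
>
> **For** $j=1,2,\ldots$:
>
> 1. Let $\bar c_j$ be the average of $c(t)$ over $[t_{j-1},t_j]$, and let $z_j(x)=\sqrt{\Delta_j}\,(x-\bar c_j)$.
> 2. Let $\xi_j$ be the winner of race $j$ for
> $$\rho_j(\xi)=\int e^{\langle\xi,z_j(x)\rangle-\|z_j(x)\|^2/2}\,\mu^{t_{j-1},\theta_{j-1}}(dx).$$
> 3. Set $\theta_j=\theta_{j-1}+\Delta_j\bar c_j+\sqrt{\Delta_j}\,\xi_j$ and $\bar x_j=\bar x(t_j,\theta_j)$.
> 4. Set $c_{j+1}=c_j+\lambda\varepsilon(\bar x_j-c_j)$.
>
> **Return** $S(\mu)=\lim_j\bar x_j$.

The measure $\rho_j\gamma$ is the law of $z_j(x)+Z$, where $x\sim\mu^{t_{j-1},\theta_{j-1}}$ and $Z\sim\gamma$ are independent. So $\theta_j-\theta_{j-1}$ has the conditional law of $\Delta_jx+\sqrt{\Delta_j}Z$. Given $U$, the sequence $(\theta_j)$ therefore has the law of $(\Theta_{t_j})$. Since $\Theta_t/t\to X$, martingale convergence shows that $S(\mu)$ exists almost surely and that
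$$\big(S(\mu),(\theta_j)_j\big)\ \overset{\text{law}}{=}\ \big(X,(\Theta_{t_j})_j\big)\quad\text{given }U.\tag{2}$$
In particular, $S(\mu)\sim\mu$.

The centers affect only how different runs are coupled. Without them, a translation of $\mu$ would disturb the race at every scale. With them, the displacement is gradually absorbed. The stability proof uses $\lambda^2+\lambda<1$, and the running-time proof uses $\lambda>1/2$. This explains the value $3/5$.

### 5.2 Stability of the Sampler

We compare two runs through a map into Hilbert space. For fixed $\mu$, all quantities in round $j$ are functions of $(U,\xi_1,\ldots,\xi_j)$. Put
$$\psi_j=\sqrt{\rho_1(\xi_1)\cdots\rho_j(\xi_j)},\qquad v_j=\bar x_j-\bar x_{j-1},$$
with the convention $\bar x_0=0$. Integrals of these functions are taken with respect to the law of $U$ times $\gamma^{\otimes j}$. Thus $\psi_j^2$ is the density of the first $j$ winners.

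For $L\ge1$, let $\ell_j=L/\sqrt{T_j}$ and $F_j(v)=\ell_j\exp(\mathrm i\langle v,\cdot\rangle/\ell_j)\in L^2(\gamma)$. Define
$$\Phi_L(\mu)=\big(\psi_jF_j(v_j)\big)_{j\ge1}$$
in the Hilbert direct sum of the corresponding $L^2$ spaces. Let primes refer to a second measure $\nu$. Then $\|\Phi_L(\mu)-\Phi_L(\nu)\|^2=\sum_j\omega_j^2$, where
$$\omega_j^2=\ell_j^2\int(\psi_j-\psi_j')^2+2\ell_j^2\int\psi_j\psi_j'\Big(1-e^{-\|v_j-v_j'\|^2/(2\ell_j^2)}\Big).\tag{3}$$

The first lemma is the core of the paper. It has no dependence on the number of atoms.

**Lemma 2.** *For all $\mu,\nu\in\mathcal P$ and $L\ge1$, we have $\|\Phi_L(\mu)-\Phi_L(\nu)\|\le CL\,W_2(\mu,\nu)$.*

For the second lemma, put $\sigma_1=2$ and
$$\sigma_j=\sqrt{\operatorname{mmse}_\mu(T_{j-2})}+\sqrt{\operatorname{mmse}_\nu(T_{j-2})}\qquad(j\ge2).$$

**Lemma 3.** *For all $\mu,\nu\in\mathcal P$, $L\ge1$ and $J\ge1$,*
$$\mathbb E\|S(\mu)-S(\nu)\|\le\Big(2+\frac{10}L\Big(\sum_{j\le J}T_j\sigma_j^2\Big)^{1/2}\Big)\|\Phi_L(\mu)-\Phi_L(\nu)\|+\sigma_{J+1}.$$

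These lemmas are proved in Appendices A and B.

**Theorem 1.** *For all $\mu,\nu\in\mathcal P$ and every $\delta>0$ with $W_2(\mu,\nu)\le\delta$,*
$$\mathbb E\|S(\mu)-S(\nu)\|\le C\delta\sqrt{1+I_\mu(\delta)+I_\nu(\delta)}.$$
*In particular, the expectation is at most*

*(a) $C\sqrt{\log n}\;W_2(\mu,\nu)$ if both measures have at most $n$ atoms;*

*(b) $C\delta\sqrt{k\log(2+1/\delta)}$ for arbitrary measures.*

*Proof.* The expectation is at most $2$, so we may assume $\delta\le1$. By monotonicity,
$$T_i\operatorname{mmse}(T_i)\le\frac1{1-e^{-\varepsilon}}\int_{T_{i-1}}^{T_i}\operatorname{mmse}(t)\,dt.$$
Summing over $i\ge 0$ and using (1) gives
$$\sum_{j\le J+1}T_j\sigma_j^2\le C\big(1+I_\mu(\delta)+I_\nu(\delta)\big)\quad\text{whenever }T_{J-1}\le\delta^{-2}.\tag{4}$$
Take $L^2=1+I_\mu(\delta)+I_\nu(\delta)$, and choose $J$ with $T_{J-1}\le\delta^{-2}<T_J$. By (4), the prefactor in Lemma 3 is at most $C$, and $\sigma_{J+1}\le CL\delta$. Lemma 2 now proves the main bound. Parts (a) and (b) follow from Section 3.2. ∎

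**Theorem 2.** *For every $n$ there is a map $\Psi$ into Hilbert space such that all $\mu,\nu\in\mathcal P$ with at most $n$ atoms satisfy*
$$W_1(\mu,\nu)\le\|\Psi(\mu)-\Psi(\nu)\|\le C\sqrt{\log n}\;W_2(\mu,\nu).$$

*Proof.* Take $L^2=1+2\log n$. The sum in (4) is at most $CL^2$ for every $J$. Letting $J\to\infty$ in Lemma 3 gives
$$W_1(\mu,\nu)\le\mathbb E\|S(\mu)-S(\nu)\|\le C\|\Phi_L(\mu)-\Phi_L(\nu)\|.$$
Set $\Psi=C\Phi_L$ and apply Lemma 2. ∎

### 5.3 Time Complexity

We count real arithmetic operations, elementary functions, and accesses to real coordinates of the seed at unit cost.

**Theorem 3.** *For every $\kappa>0$ there is a choice of $\varepsilon$ with the following property. Given $\mu\in\mathcal P$ with at most $n$ atoms and $\zeta\in(0,1/2)$, one can compute a point $\widehat S(\mu)$ with $\mathbb E\|\widehat S(\mu)-S(\mu)\|\le\zeta$ in $O_\kappa\big(kn(n/\zeta)^\kappa\big)$ operations.*

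The implementation runs $O_\kappa(\log(n/\zeta))$ rounds and examines only an initial segment of each race. Appendix C gives the proof.

### 5.4 Algorithm for OT

> **Algorithm 2: OT on One Random Component**
>
> 1. Draw one seed, and compute $S(\mu_i)$ and $S(\nu_j)$ for all blocks.
> 2. Solve Euclidean OT between $\sum_i\alpha_i\delta_{S(\mu_i)}$ and $\sum_j\beta_j\delta_{S(\nu_j)}$.
> 3. Return the optimal $m\times m$ plan $P$ and its cost $V$.

**Theorem 4.** *For arbitrary blocks with at most $n$ atoms,*
$$W_1(\mathbf a,\mathbf b)\le\mathbb EV\le C\sqrt{\log n}\;\min_Q\sum_{i,j}Q_{ij}W_2(\mu_i,\nu_j),$$
*where $Q$ ranges over couplings of $\alpha$ and $\beta$. Under Assumption 1,*
$$\mathbb EV\le C\sqrt{\log n}\,\big(KW_1(\mathbf a,\mathbf b)+\eta\big).$$

*Proof.* The sampler has the correct marginals, so $\mathbb E\sum_{i,j}P_{ij}\delta_{(S(\mu_i),S(\nu_j))}$ is a coupling of $\mathbf a$ and $\mathbf b$. Its cost is $\mathbb EV$, which proves the lower bound.

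For any fixed $Q$ we have $V\le\sum Q_{ij}\|S(\mu_i)-S(\nu_j)\|$. Theorem 1(a) gives the upper bound.

Finally, attach block labels to an optimal coupling of $\mathbf a$ and $\mathbf b$. The joint law $Q$ of the labels satisfies $\sum Q_{ij}G_{ij}\le W_1(\mathbf a,\mathbf b)$. Apply Assumption 1 to this $Q$. ∎

Averaging over seeds thus takes the place of copying a solution around the group. It reproduces the actual marginals, with no symmetrization.

By Theorem 3, step 1 takes $O_\kappa(kd(n/\zeta)^\kappa)$ operations, where $d=mn$. Replacing $S$ by $\widehat S$ changes $V$ by at most $2\zeta$ in expectation.

## 6 Optimality of the Loss

A *selection rule* assigns to each finitely supported measure a random point of its support, with all choices made on one probability space. We impose no condition on the law of that point or on the running time.

**Theorem 5.** *Let $\ell\ge1$, $n=2^\ell$ and $\delta=\pi8^{-\ell-1}/\sqrt\ell$. For every selection rule $S$, there are uniform $n$-point measures $\mu,\nu$ on the unit disc with*
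$$W_2(\mu,\nu)\le\delta,\qquad\mathbb E\|S(\mu)-S(\nu)\|\ge\delta\sqrt\ell/\pi .$$

Since $\ell=\log_2n=\Theta(\log(1/\delta))$, Theorem 1(a) is optimal in $n$. Likewise, Theorem 1(b) is optimal in $\delta$ for each fixed $k\ge2$.

*Proof.* Identify the plane with $\mathbb C$. For $1\le j\le\ell$, put $r_j=8^{-j}$ and $N_j=\ell\,8^{\ell-j+1}$. Then $h=\pi r_j/N_j=\delta/\sqrt\ell$ does not depend on $j$. For $p\in\prod_j\mathbb Z_{2N_j}$, let $\mu_p$ be uniform on the points
$$\sum_js_jr_je^{\mathrm i\pi p_j/N_j},\qquad s\in\{\pm1\}^\ell .$$
Two atoms whose signs first differ at position $i$ are at distance at least $2r_i-2\sum_{j>i}r_j\ge12r_i/7$.

Let $v\in\{\pm1\}^\ell$. Replacing $p$ by $p+v$ moves each summand by at most $h$. So each atom moves by at most $\ell h\le r_\ell/2$. Orthogonality of the random signs also gives $W_2(\mu_p,\mu_{p+v})\le h\sqrt\ell=\delta$.

Fix the seed, and let $s(p)$ be the sign vector of $S(\mu_p)$. Let $D_j(p,p')$ indicate that $s(p)$ and $s(p')$ differ among the first $j$ positions. This is a pseudometric. Write $e_j$ for the $j$-th unit vector. Adding $N_je_j$ to $p$ preserves $\mu_p$ and reverses the $j$-th sign of the selected point. Hence $D_j(p,p+N_je_j)=1$. For uniform $p$, the triangle inequality gives
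$$\mathbb E D_j(p,p+2e_j)\ge2/N_j.$$
Pair each $v$ with the vector $v'$ obtained by reversing its $j$-th coordinate. The points $p+v$ and $p+v'$ differ by $\pm2e_j$. The triangle inequality through $p$ now gives $\mathbb ED_j(p,p+v)\ge1/N_j$ for uniform $p$ and $v$.

If $s(p)$ and $s(p+v)$ first differ at position $i$, then
$$\|S(\mu_p)-S(\mu_{p+v})\|\ge\tfrac{12}7r_i-\tfrac12r_\ell\ge\tfrac87r_i\ge\sum_jr_jD_j(p,p+v).$$
If they do not differ, the last sum is zero. Averaging over $p$, $v$ and the seed gives an expected distance of at least $\sum_jr_j/N_j=\delta\sqrt\ell/\pi$. Some fixed pair $(p,v)$ reaches this bound. ∎

Theorem 4 is therefore optimal in $\mathbb R^3$ for every fixed $K>1$, even with $m=1$ and $\eta=0$. To see this, choose $M$ with $1+M^{-2}\le K^2$, and let $\ell$ be large. Let $\nu^+$ be $\nu$ translated by $M\delta$ perpendicularly to the plane. Both $(\mu,\nu^+)$ and $(\nu,\nu^+)$ satisfy Assumption 1 and have OT cost at most $KM\delta$. By the triangle inequality, one of them has $\mathbb EV\ge\delta\sqrt\ell/(2\pi)$.

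## 7 Discussions and Limitations

(I) The partition into blocks must be given. We do not address how to find it.

(II) The reduction is approximate and concerns the Euclidean distance cost. It does not settle the iteration count of the two-stage Sinkhorn algorithm of Takeda et al. (2024).

(III) Our constants are large, and we report no experiments.

(IV) We have not proved that the joint dependence on $k$ and $\delta$ in Theorem 1(b) is optimal.

## 8 Conclusion

One seed can sample from all probability measures on a Euclidean ball with the optimal modulus of continuity in $W_2$. For $n$ atoms the loss is $\Theta(\sqrt{\log n})$ in every dimension at least two, and sampling takes almost linear time. This determines how well approximately symmetric OT can be solved by keeping one point from each block.

# Appendices

## A Proof of Lemma 2

### A.1 Differentiating the Algorithm

Let $(X,X+u)$ be an optimal coupling for $W_2(\mu,\nu)$, and put $A_0=\mathbb E\|u\|^2$. We bound the speed of $\Phi_L$ along the laws of $X+\tau u$ for $\tau\in[0,1]$. After renaming $X+\tau u$ as $X$, it suffices to work at $\tau=0$. A dot denotes the derivative in $\tau$ with $U$ and all $\xi_j$ held fixed.

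By (2), we may realize the run as $\theta_j=\Theta_{t_j}$, with $(X,u)$, $B$ and $U$ independent. Let $\mathcal F_t$ be generated by $U$ and $(\Theta_s)_{s\le t}$, and write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. Put $Y_t=\Theta_t/t$ and
$$f(\tau,t,y)=\log\mathbb E\exp\big(-t\|y-X-\tau u\|^2/2\big),\qquad\varphi=\partial_\tau f .$$
The symbol $\nabla$ acts on $y$. Unless stated otherwise, functions are evaluated at $(0,t,Y_t)$. The posterior mean is $y+\nabla f/t$. We write $\mathbb E_tu=M(t,Y_t)$.

For $t\ge1$, define
$$e=\frac1t\int_0^t\dot c(s)\,ds,\qquad q=\dot c-e,\qquad w=u-e,$$
$$b=\frac{\nabla\varphi+(\nabla^2f)e}{t},\qquad h=b-q .$$
Step 3 of Algorithm 1 gives $\dot\theta_j=t_je(t_j)$. The chain rule and step 4 then give
$$\dot{\bar x}_j=e(t_j)+b(t_j)=\dot c_j+h(t_j),\qquad\dot c_{j+1}-\dot c_j=\lambda\varepsilon\,h(t_j).\tag{A1}$$
On $(T_{j-1},T_j]$, none of the five processes depends on $U_j$.

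Since $X$ and $u$ are bounded, all derivatives of $f$ and $M$ grow at most polynomially in $y$, locally uniformly in $t$. By induction on $j$, all these processes have moments of every order on bounded time intervals. This justifies the martingale identities and integrations by parts below.

The main estimate is
$$\int_1^\infty\mathbb E\|h\|^2\,\frac{dt}t\le CA_0.\tag{A2}$$
To prove it, fix $J$ and use logarithmic time $r=\log t$. In Sections A.2–A.4, unmarked integrals are over $r\in[0,\varepsilon J]$. Put
$$\mathcal H=\int\mathbb E\|h\|^2,\qquad\mathcal Q=\int\mathbb E\|q\|^2,\qquad A=\mathbb E\|w(T_J)\|^2 .$$

### A.2 A Hessian Identity

Let $g$ and $\mathbf H$ be the gradient and Hessian of $f$ in the variables $(\tau,y)$. For a fixed direction $z=(z_0,z_1)\in\mathbb R\times\mathbb R^k$, put $w_z=z_0u-z_1$. Since $t(Y_t-X)=B_t$, differentiation gives
$$\langle z,g\rangle=\mathbb E_t\langle B_t,w_z\rangle,\qquad z^\top(\mathbf H+gg^\top)z=\mathbb E_t\big[\langle B_t,w_z\rangle^2-t\|w_z\|^2\big].\tag{A3}$$
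The right sides are projections of martingales onto $\mathcal F_t$. Thus $g$ and $\mathbf H+gg^\top$ are $\mathcal F_t$-martingales.

The quadratic variation of $Y$ is $\mathrm{Id}\,dt/t^2$. Itô's formula therefore shows that $\mathbf H$ has drift $-\mathbf H_y^\top\mathbf H_y\,dt/t^2$, where $\mathbf H_y$ consists of the last $k$ rows of $\mathbf H$.

Now take the adapted direction $z=(1,e)$, and define $D(t)=-\mathbb E[z^\top\mathbf Hz]/t$. We have $\mathbf H_yz=tb$ and $de/dt=q/t$. The product rule gives
$$\frac{d}{dt}(tD)=\mathbb E\|b\|^2-2\mathbb E\langle b,q\rangle=\mathbb E\|h\|^2-\mathbb E\|q\|^2 .$$
By (A3) and Jensen's inequality, $D(t)\le\mathbb E\|w(t)\|^2$. Also by (A3), $-\mathbb E\partial_\tau^2f=\mathbb E\varphi^2$. Since $e(1)=0$, this gives $D(1)\ge0$. Integrating in $r$ yields
$$\mathcal H-\mathcal Q\le A+\int D.\tag{A4}$$

### A.3 Interaction between Scales

We next show that
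$$\int D\le\int\mathbb E\langle w,b\rangle+\pi\sqrt{\mathcal QA_0}.\tag{A5}$$

Gaussian integration by parts gives
$$\mathbb E\varphi^2=\mathbb E[\varphi\langle B_t,u\rangle]=\mathbb E\langle\nabla\varphi,M\rangle.$$
Expanding the definitions of $D$ and $b$, we obtain
$$D-\mathbb E\langle w,b\rangle=-\frac1t\mathbb E\langle e,\Gamma\rangle,\qquad\Gamma=\nabla\varphi+(\nabla^2f)M.\tag{A6}$$

Let $p\propto\exp f$ be the density of $Y_t+\tau u$. At $\tau=0$ it satisfies $\partial_\tau p=-\operatorname{div}(pM)$. Equivalently, $\varphi=-\operatorname{div}M-\langle M,\nabla f\rangle$. Differentiating in $y_i$ gives
$$\Gamma_i=-\operatorname{div}(p\,\partial_iM)/p .$$

For $s<t$, the vector $N=Y_s-Y_t$ is independent of $Y_t$. It is centered Gaussian with covariance $\sigma^2\mathrm{Id}$, where $\sigma^2=1/s-1/t$. For a smooth compactly supported test function $\phi$, two integrations by parts give
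$$\mathbb E[\phi(Y_s)\Gamma_i(t)]=\mathbb E\langle\nabla\phi(Y_t+N),\partial_iM(t)\rangle=\sigma^{-2}\,\mathbb E\big[\phi(Y_s)\langle N,\partial_iM(t)\rangle\big].$$
The process $Y$ is Markov, so $\mathbb E_s\Gamma(t)$ is a function of $Y_s$. Hence
$$\|\mathbb E_s\Gamma(t)\|_2^2\le\sigma^{-2}\,\mathbb E\|\nabla M(t)\|_F^2 .$$
Put $\vartheta(t)^2=\mathbb E\|\nabla M(t)\|_F^2/t$. Since $e(t)=\int_1^tq(s)\,ds/s$ and $q$ is adapted,
$$\frac1t|\mathbb E\langle e,\Gamma\rangle|\le\vartheta(t)\int_1^t\|q(s)\|_2\sqrt{\frac s{t-s}}\;\frac{ds}s .$$

The martingale $\mathbb E_tu$ has quadratic variation $\|\nabla M\|_F^2\,dt/t^2$, so $\int\vartheta^2\le A_0$. In logarithmic time, the last display is a convolution with $(\exp(r)-1)^{-1/2}$. This kernel has integral $\pi$ over $(0,\infty)$. Young's inequality and (A6) prove (A5).

### A.4 The Moving Center

In logarithmic time, $dw/dr=-q$. Between grid points, $dq/dr=-q$. At $r=\varepsilon j$, the process $q$ jumps by $\lambda\varepsilon h(t_j)$. Initially $q=0$. Let $q_+$ be its value just after the $J$-th jump.

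Let $q_j^-$ be the value just before jump $j$. For $t\in(T_{j-1},T_j)$, we have
$$\|q_j^-\|\le\|q(t)\|,\qquad\|w(T_j)-w(t)\|\le\varepsilon\|q(t)\|.$$
Moreover, averaging over $U_j$ turns $\varepsilon$ times an evaluation at $t_j$ into an integral over the $j$-th interval of logarithmic time.

Summing the continuous changes and the jumps of $\mathbb E\|q\|^2$ therefore gives
$$\|q_+\|_2^2\le-2\mathcal Q+2\lambda\sqrt{\mathcal{QH}}+\lambda^2\varepsilon\mathcal H .$$
Since $2\lambda\sqrt{\mathcal{QH}}\le\mathcal Q+\lambda^2\mathcal H$, we get
$$\mathcal Q+\|q_+\|_2^2\le\lambda^2(1+\varepsilon)\mathcal H.\tag{A7}$$
In particular, $\mathcal Q\le\mathcal H$. The same summation for $\mathbb E\langle w,q\rangle$ gives
$$\mathbb E\langle w(T_J),q_+\rangle\ge-\mathcal Q-\int\mathbb E\langle w,q\rangle+\lambda\int\mathbb E\langle w,h\rangle-\lambda\varepsilon\sqrt{\mathcal{QH}} .$$
We also have $\int\mathbb E\langle w,q\rangle=(A_0-A)/2$. With $b=h+q$ and $\lambda=3/5$, these relations yield
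$$\int\mathbb E\langle w,b\rangle\le\tfrac53\big(\mathcal Q+\sqrt A\,\|q_+\|_2\big)+\tfrac43(A_0-A)+\varepsilon\mathcal H .$$

Combining this with (A4) and (A5), we find
$$\mathcal H\le\tfrac83\mathcal Q+\Big(\tfrac53\sqrt A\,\|q_+\|_2-\tfrac13A\Big)+\tfrac43A_0+\varepsilon\mathcal H+\pi\sqrt{\mathcal HA_0}.$$
The term in parentheses is at most $\frac{25}{12}\|q_+\|_2^2\le\frac83\|q_+\|_2^2$. By (A7),
$$\mathcal H\le\Big(\tfrac{24}{25}(1+\varepsilon)+\varepsilon\Big)\mathcal H+\tfrac43A_0+\pi\sqrt{\mathcal HA_0}.$$
The first coefficient is at most $0.98$. As $\mathcal H$ is finite, it follows that $\mathcal H\le CA_0$. Letting $J\to\infty$ proves (A2).

### A.5 The Speed of $\Phi_L$

Let $\Lambda_j=\partial_\tau\log\psi_j^2$. The map $F_j$ has constant norm $\ell_j$, and its derivative is an isometry. So the squared speed of $\Phi_L$ is
$$\sum_j\Big(\tfrac14\ell_j^2\,\mathbb E\Lambda_j^2+\mathbb E\|\dot v_j\|^2\Big).\tag{A8}$$

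By (A1), $\dot v_1=h(t_1)$ and $\dot v_{j+1}=h(t_{j+1})-(1-\lambda\varepsilon)h(t_j)$. Averaging over the $U_j$ and using (A2) gives $\sum_j\mathbb E\|\dot v_j\|^2\le CA_0$.

For the other term, Bayes' rule shows that $\psi_j^2$ is the prior average of
$$\prod_{i\le j}\exp\big(\langle\xi_i,z_i\rangle-\|z_i\|^2/2\big),\qquad z_i=\sqrt{\Delta_i}\,(X+\tau u-\bar c_i).$$
Therefore
$$\Lambda_j=\mathbb E\Big[\sum_{i\le j}\langle B_{t_i}-B_{t_{i-1}},\,u-\dot{\bar c}_i\rangle\ \Big|\ U,\xi_1,\ldots,\xi_j\Big].$$
Consider the $\mathcal F_t$-martingale
$$\widetilde\Lambda(t)=\mathbb E_t\int_0^t\langle u-\dot c,dB\rangle=\varphi+\langle te,\bar x(t,\Theta_t)\rangle-\int_0^t\langle\dot c,d\Theta\rangle .$$

On $(t_{i-1},t_i]$, the path $\dot c$ is determined by $U$ and the earlier winners. Given $U$, $(X,u)$ and the winners, $B$ is a Brownian bridge on this interval. Hence $\Lambda_j$ is the conditional expectation of $\widetilde\Lambda(t_j)$ given $U,\xi_1,\ldots,\xi_j$.

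By Itô's formula, for $t\ge1$ the coefficient of $d\Theta$ in $d\widetilde\Lambda$ is $b+e-\dot c=h$. Also $\mathbb E\widetilde\Lambda(1)^2\le A_0$, because $\dot c=0$ on $[0,1]$. Thus
$$\mathbb E\Lambda_j^2\le\mathbb E\widetilde\Lambda(T_j)^2\le A_0+\int_1^{T_j}\mathbb E\|h\|^2\,dt .$$
Since $\sum_{j:T_j\ge t}T_j^{-1}\le C/t$, (A2) gives $\sum_j\ell_j^2\,\mathbb E\Lambda_j^2\le CL^2A_0$.

So (A8) is at most $CL^2A_0$ for every $\tau$. Each coordinate of $\Phi_L$ is pointwise continuously differentiable in $\tau$. Minkowski's integral inequality now gives $\|\Phi_L(\mu)-\Phi_L(\nu)\|\le CL\sqrt{A_0}$. ∎

## B Proof of Lemma 3

Run Algorithm 1 on $\mu$ and $\nu$ with the same seed, and write $S,S'$ for the outputs. Let $\mathcal G_j$ be generated by $U$ and the first $j$ races. Each run uses only its own past and fresh races. By (2), both $(\bar x_j)_{j\ge1}$ and $(\bar x_j')_{j\ge1}$ are $\mathcal G_j$-martingales.

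Let $\mathcal A_j$ be the event that the first $j$ winners agree. Let $N$ be the first $j$ for which $\xi_j\ne\xi_j'$ or $\|v_j-v_j'\|>\ell_j$.

**Step 1: the cost of separating in round $j$.** On $\mathcal A_j$, the common history has density at most $\min(\psi_j^2,\psi_j'^2)\le\psi_j\psi_j'$. Since $2(1-e^{-x/2})\ge\frac12\min(x,1)$ for $x\ge0$, (3) gives
$$\mathbb E\big[\min(\|v_j-v_j'\|,\ell_j)^2;\ \mathcal A_j\big]\le2\omega_j^2.\tag{B1}$$
Let $\chi_j=\|\sqrt{\rho_j}-\sqrt{\rho_j'}\|_{L^2(\gamma)}$, evaluated on a common history. With $\psi_0=\psi_0'=1$, we have
$$\mathbb E[\chi_j^2;\mathcal A_{j-1}]\le2\int\psi_{j-1}\psi_{j-1}'-2\int\psi_j\psi_j'\le\int(\psi_j-\psi_j')^2\le\frac{\omega_j^2}{\ell_j^2}.\tag{B2}$$

We claim that every $R\ge0$ determined by $U$ and the winners of one run satisfies
$$\mathbb E[R;\,N=j]\le5\|R\|_2\,\omega_j/\ell_j.\tag{B3}$$
By (B1), the event $\{N=j\}\cap\mathcal A_j$ has probability at most $2\omega_j^2/\ell_j^2$. It contributes at most $\sqrt2\|R\|_2\,\omega_j/\ell_j$.

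The rest of $\{N=j\}$ lies in $\mathcal A_{j-1}\setminus\mathcal A_j$. On this event we may replace $R$ by $\mathbb E[R\mid\mathcal G_j]$, which depends only on $U$ and the first $j$ winners of its run. Apply Lemma 1 conditionally on $\mathcal G_{j-1}$, and then use Cauchy–Schwarz and (B2). The contribution is at most $3\|R\|_2\,\omega_j/\ell_j$. This proves (B3).

**Step 2: summing over rounds.** Put $V_j=(v_j-v_j')\mathbf 1_{N>j}$ and $R_j=(S-\bar x_{j-1})-(S'-\bar x_{j-1}')$. Then
$$S-S'=\sum_{j\le J}V_j+\sum_{j\le J}R_j\mathbf 1_{N=j}+R_{J+1}\mathbf 1_{N>J}.$$
For $j\ge2$, we have $t_{j-1}\ge T_{j-2}$. By (2), both $\|S-\bar x_{j-1}\|_2^2$ and $\|v_j\|_2^2$ are at most $\operatorname{mmse}_\mu(T_{j-2})$. For $j=1$ they are at most $1$. The same bounds hold for $\nu$. Hence $\mathbb E\|R_{J+1}\|\le\sigma_{J+1}$, and (B3) gives
$$\mathbb E[\|R_j\|;N=j]\le5\sigma_j\omega_j/\ell_j,\qquad\mathbb E[\|v_j-v_j'\|;N=j]\le5\sigma_j\omega_j/\ell_j .$$

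For $j\ge2$, the martingale property gives
$$\mathbb E[V_j\mid\mathcal G_{j-1}]=-\mathbb E[(v_j-v_j')\mathbf 1_{N=j}\mid\mathcal G_{j-1}].$$
After these conditional means are subtracted, the $V_j$ are orthogonal in $L^2$. By (B1), their squared norms are at most $2\omega_j^2$. Altogether,
$$\mathbb E\|S-S'\|\le\Big(2\sum_j\omega_j^2\Big)^{1/2}+10\sum_{j\le J}\frac{\sigma_j\omega_j}{\ell_j}+\sigma_{J+1}.$$
Cauchy–Schwarz and $\ell_j=L/\sqrt{T_j}$ complete the proof. ∎

## C Proof of Theorem 3

Fix an integer $r\ge2/\kappa$ and take $\varepsilon=1/(768\,r(r+1))$. We condition on $U$ and use the realization (2).

**Step 1: the posterior mean is close to $X$.** Let $\mu=\sum_ip_i\delta_{x_i}$, and let $f_i$ be the density of $\mathcal N(x_i,\mathrm{Id}/t)$. Let $X'$ be a conditionally independent copy of $X$ given $\Theta_t$. Then
$$\Pr(X=x_i,X'=x_l)=\int\frac{p_if_i\,p_lf_l}{\sum_sp_sf_s}\le\sqrt{p_ip_l}\int\sqrt{f_if_l}=\sqrt{p_ip_l}\;e^{-t\|x_i-x_l\|^2/8}.$$
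By Jensen's inequality,
$$\mathbb E\exp\big(t\|X-\bar x(t,\Theta_t)\|^2/8\big)\le\Big(\sum_i\sqrt{p_i}\Big)^2\le n.\tag{C1}$$

**Step 2: the center is close to $X$.** Put $R_0=\|X\|$ and $R_i=\sqrt{t_i}\,\|X-\bar x_i\|$. Each satisfies $\mathbb E\exp(R_i^2/8)\le2n$. Expanding the recursion for $c_j$ and using $\lambda-\frac12=\frac1{10}$ gives
$$\sqrt{T_j}\,\|X-c_j\|\le e^{\varepsilon/2}R_0+\lambda\varepsilon e^{\varepsilon}\sum_{i=1}^{j-1}e^{-\varepsilon(j-1-i)/10}R_i .$$
The coefficients sum to at most $8$. Convexity therefore gives $\mathbb E\exp(T_j\|X-c_j\|^2/512)\le2n$.

For $j\ge2$, we have $\Delta_j\le3\varepsilon T_{j-1}$, and $\bar c_j$ is a convex combination of $c_{j-1}$ and $c_j$. Thus
$$\mathbb E\exp\big(\|z_j(X)\|^2/(1536\,\varepsilon)\big)\le2n .$$
For $j=1$, we have $\|z_1(X)\|^2\le2$.

**Step 3: the winner arrives early.** Jensen's inequality and the choice of $\varepsilon$ give
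$$\mathbb E\rho_j(\xi_j)^r=\mathbb E\int\rho_j^{r+1}d\gamma\le\mathbb E\exp\big(r(r+1)\|z_j(X)\|^2/2\big)\le Cn .$$
The winner's arrival time is $\rho_j(\xi_j)$ times an independent standard exponential variable. If the winner is not among the first $M$ candidates, then either this time exceeds $M/2$ or $E_M\le M/2$. By Markov's inequality and a Chernoff bound, this has probability at most $Cn/M^r$.

**Step 4: truncation.** By (C1), $\mathbb E\|S(\mu)-\bar x_J\|^2\le8\log n/T_{J-1}$. Choose $J=O_\kappa(\log(n/\zeta))$ so that $\mathbb E\|S(\mu)-\bar x_J\|\le\zeta/2$.

Run $J$ rounds with only the first $M=\lceil(4CnJ/\zeta)^{1/r}\rceil$ candidates of each race, and return the last posterior mean. Except with probability at most $\zeta/4$, the result equals $\bar x_J$. It always lies in the unit ball, so its expected distance from $S(\mu)$ is at most $\zeta$.

Each candidate costs $O(kn)$ operations. The total is $O(JMkn)=O_\kappa\big(kn(n/\zeta)^\kappa\big)$. ∎
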